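\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\title{WPF: Subquadratic Averaging and Optimization over Time-Varying Networks with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Most decentralized methods send a fixed number of vectors per round, whatever the number $n$ of nodes. With such messages, averaging takes about $n$ rounds on a fixed connected graph. When an undirected connected graph may change in every round, the established methods take about $n^2$ rounds. We show that the quadratic cost is unavoidable for mass-conserving updates, and that it can be avoided by giving them up. Every protocol that conserves mass along current edges needs $\Omega(n^2\log(1/\varepsilon))$ rounds on a sequence of cycles, even with unlimited memory and message size. So does every gossip method with prescheduled coefficients, including accelerated ones. We then present Walk--Park--Flood (WPF), a randomized protocol that computes the exact average with two vectors and $O(\log n)$ bits per message. It takes $\widetilde O(n^{3/2})$ expected rounds when nodes broadcast without knowing their neighbors, and $\widetilde O(n^{4/3})$ when a round allows four exchanges. In these two models, WPF reduces the network factor of smooth nonconvex and strongly convex optimization to $\widetilde O(n^{5/4})$ and $\widetilde O(n^{7/6})$, where gossip methods have $n^2$.
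\end{abstract}

\section{Introduction}

Decentralized optimization over a changing network depends on how fast the nodes can average their vectors. On arbitrary sequences of connected undirected graphs, local load balancing reaches accuracy $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ rounds \cite{noot}, and lazy Metropolis gossip has the same bound \cite{nor}. Momentum lowers $n^2$ to $n$ when the graph is fixed \cite{olshevsky}. Optimal gossip methods for time-varying graphs use $O(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds \cite{kovalev,lilin}, where $\kappa$ is the condition number of the objective and the network condition number $\chi$ is of order $n^2$ on cycles. Distributed computing meets the same exponent. With $O(\log n)$-bit messages, exact sums and counts take $O(n^2)$ rounds by flooding one value at a time \cite{klo}, and network coding saves a logarithmic factor \cite{hk}. Faster algorithms require graphs that are stable over long intervals \cite{klo,jy}, or messages whose length grows polynomially with $n$ \cite{hk} or with $1/\varepsilon$ \cite{mas,cblm}.

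Message length is the distinguishing feature of case C4 in the PACE study of Miao et al.\ \cite{pace}. Liang, Song and Yuan \cite{pulm} obtained exact convergence on time-varying broadcast networks with $O(d+n)$ numbers per message in dimension $d$. PACE reports $O(1/T)$ stationarity with only $3d+1$ numbers. This raises the question of what it costs, as a function of $n$, to keep messages independent of $n$. Lower bounds based on the spread of information \cite{kovalev,yk} cannot answer it, because information crosses a connected network in fewer than $n$ rounds. Even for symmetric links, the cost could lie anywhere between $n$ and $n^2$.

We study symmetric links and show that the cost is polynomially smaller than $n^2$ (Table~\ref{tab:main}). WPF moves the inputs by random walks to a sparse random set of nodes and floods the partial sums held there. This two-stage plan has been used for computation on static networks \cite{sa} and for saving messages in dynamic token dissemination \cite{ahmadi}. The new steps are a round bound valid on every connected graph sequence and a walk that works without knowledge of the current neighbors. The paper makes three contributions.

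\begin{table}[t]
\centering\small
\caption{Averaging over arbitrary sequences of connected undirected graphs. All upper bounds use short messages.}\label{tab:main}
\begin{tabular}{@{}llll@{}}
\toprule
Protocol & Exchanges per round & Rounds & Output\\
\midrule
Load balancing, Metropolis \cite{noot,nor} & $O(1)$ & $O(n^2\log(1/\varepsilon))$ & approximate\\
Flooding \cite{klo} & 1 & $O(n^2)$ & exact\\
Coding of $O(\log n)$-bit values \cite{hk} & 1 & $O(n^2/\log n)$ & exact\\
Any conservative protocol (Theorem~\ref{thm:lower}) & $O(1)$ & $\Omega(n^2\log(1/\varepsilon))$ & approximate\\
\textbf{WPF} (Theorem~\ref{thm:sum}a) & 1 & $O(n^{3/2}\log^3n)$ & exact\\
\textbf{WPF} (Theorem~\ref{thm:sum}b) & 4 & $O(n^{4/3}\log^3n)$ & exact\\
\bottomrule
\end{tabular}
\end{table}

\textbf{(i) Exact summation in subquadratic time.} WPF always returns the exact sum, and only its running time is random. To our knowledge, these are the first bounds of order $n^{3/2}$ or $n^{4/3}$ with short messages on arbitrary connected sequences. They become sublinear when the flooding time is small.

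\textbf{(ii) A quadratic lower bound for conservative protocols.} One random sequence of cycles forces the expected mass of every conservative protocol to follow the heat equation. The fixed-graph acceleration of \cite{olshevsky} therefore cannot be extended to changing graphs by any schedule of momentum coefficients.

\textbf{(iii) Optimization below the gossip bound.} Combining WPF with variance reduction gives nonconvex and strongly convex rates with network factors $n^{5/4}$ and $n^{7/6}$, up to logarithms.

\section{Problem Formulation and Preliminaries}

\subsection{Network model}
Nodes $1,\dots,n$ communicate in rounds over undirected graphs $G_0,G_1,\dots$. The sequence is arbitrary and unknown to the nodes, but it is fixed before they draw their random bits. It is \emph{$B$-connected}: the union of any $B$ consecutive graphs is connected. Thus $B=1$ means that every graph is connected.

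Let $D$ bound the \emph{flooding time}, so that information held by any node at the start of any round can reach all nodes in $D$ rounds, one hop per round. The value $D=nB$ is always valid. We assume $B\le D\le nB$ without loss of generality. The nodes know $n$, $B$ and $D$.

In an \emph{exchange}, each node broadcasts one message and receives the messages of its current neighbors. A round consists of $r$ exchanges over the same graph. For $r=1$, a node chooses its message before it knows who will hear it, as in \cite{klo}. A small constant $r$ is customary in consensus, where nodes first learn their neighbors' degrees or values \cite{noot,nor}. A message is \emph{short} if it has at most two vectors in $\R^d$ and $O(\log(nB))$ further bits.

A \emph{flood} lasts $D$ rounds. Some nodes start with a record labeled by their index, and each node repeatedly broadcasts the record with the smallest label it has seen. At the end, all nodes hold the same record or all know that none was submitted.

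\subsection{Computational tasks}
In summation, node $u$ holds $a_u\in\R^d$, and all nodes must output $\sum_ua_u$. We write $\bar a$ for the average. In optimization, node $u$ can evaluate $\nabla f_u$, and all nodes must output a common approximate solution of
\[
\min_{x\in\R^d}f(x)=\frac1n\sum_{u=1}^nf_u(x).
\]
Cost is measured in rounds. Norms are Euclidean unless marked otherwise.

\section{Methodology for exact summation}

\begin{theorem}[Exact summation]\label{thm:sum}
For $n\ge2$ there are randomized protocols with short messages in which all nodes stop simultaneously and output the exact sum. On every admissible graph sequence, the expected number of rounds is at most
\begin{enumerate}
\item[(a)] $O\big(B^{1/4}(nD)^{3/4}\log^3n\big)\le O(Bn^{3/2}\log^3n)$ for $r=1$;
\item[(b)] $O\big((nD)^{2/3}\log^3n\big)\le O(n^{4/3}\log^3n)$ for $r=4$ and $B=1$.
\end{enumerate}
Between rounds, a node stores $O(1)$ vectors and counters. In (a) it also stores at most $\sqrt n$ node indices with time stamps.
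\end{theorem}

The protocols only add vectors and multiply them by integers. Fixed-point inputs can therefore be processed exactly in modular arithmetic, with $O(\log n)$ extra bits per coordinate. The proof is in Appendix~\ref{app:sum}.

\subsection{Tokens, sinks and epochs}
\textbf{State.} A \emph{token} carries a vector and is either \emph{active} or \emph{parked}. Initially, node $u$ has an active token with vector $a_u$. Tokens of the same kind at the same node merge, and their vectors add. All nodes hold a common total $\Sigma$, initially zero. The protocol runs in epochs (Algorithm~\ref{alg}), and in each epoch some nodes act as \emph{sinks}. A sink keeps a vector called its account and announces its status in every message.

\textbf{Absorption and offers.} A sink immediately adds to its account any token located at it and deletes that token. A parked token stays at its node for the rest of the epoch, and its vector $b$ is \emph{offered} in every later exchange. Each neighboring sink adds $b$ to its account. Because links are symmetric, the offering node knows the number $k$ of these sinks. It replaces $b$ by $(1-k)b$ and deletes the token if $k=1$. Tokens that arrive during an exchange are merged after this update.

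\begin{algorithm}[H]
\caption{One epoch of WPF with parameters $s$ and $T$}\label{alg}
\begin{enumerate}
\item Node 1 draws $j$ uniformly from $\{\lceil\log_2s\rceil,\dots,\lceil\log_2n\rceil\}$ and floods it. Each node becomes a sink independently with probability $2^{-j}$.
\item For $T$ rounds, move and park active tokens as in Section~\ref{sec:walk}, with absorption and offers.
\item Flood the accounts one at a time until a flood is empty. Add each account to $\Sigma$ and clear it.
\item Make all parked tokens active. Use one flood to test whether a token remains. If none does, return $\Sigma$. Otherwise start another epoch.
\end{enumerate}
\end{algorithm}

\subsection{Walk rules}\label{sec:walk}
The walk is designed so that a token comes into contact with at least $s$ distinct nodes. We number the rounds of step 2 as $0,\dots,T-1$. Each node draws its action in every round, whether or not it holds a token, and independently of the choice of sinks.

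\textbf{Four exchanges.} In the first two exchanges, each node learns its neighbors and their degrees. Let $Z_t$ be the set of nodes that have degree at least $s$, or have a neighbor of degree at least $s$, in $G_t$. In the third exchange, the active token at $u$ takes at most one of the following actions.
\begin{itemize}
\item It moves to each neighbor $v$ with probability $1/(4\max\{\deg_tu,\deg_tv\})$.
\item If $u\in Z_t$, then with probability $1/4$ it parks at a node of degree at least $s$ among $u$ and its neighbors.
\end{itemize}
Offers are made in the fourth exchange only.

\textbf{One exchange.} A node must now name the recipient before it sees the graph, so it names a recent neighbor. Node $u$ keeps a time $\tau_u$ and the list $\Lambda_u$ of its neighbors since round $\tau_u$, with the last contact time of each. Initially $\tau_u=0$ and $\Lambda_u=\emptyset$. At the end of round $t$, it adds its current neighbors. If the list then has more than $s$ entries, it empties the list and sets $\tau_u=t+1$.

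Using the lists at the start of a round, call a current neighbor $v$ of $u$
\begin{itemize}
\item \emph{mutual} if $v\in\Lambda_u$ and $u\in\Lambda_v$;
\item \emph{one-sided} if $v\in\Lambda_u$ and $u\notin\Lambda_v$;
\item \emph{unlisted} if $v\notin\Lambda_u$.
\end{itemize}
Every message contains the sender's time $\tau$. If $v\in\Lambda_u$, then $u\in\Lambda_v$ exactly when their last contact was at or after $\tau_v$. Hence $u$ can classify its neighbors after the exchange.

Put $\eta=1/(4s)$ and $\beta=1/(44s^2)$. Before the exchange, $u$ selects and announces at most one action for its active token.
\begin{enumerate}
\item[(W1)] For each $v\in\Lambda_u$, with probability $\eta$: move to $v$. This is carried out if and only if $v$ is a mutual neighbor.
\item[(W2)] For each $v\in\Lambda_u$, with probability $2\beta$: park at $u$ or at $v$, as decided by a fair coin. This is carried out if and only if $v$ is a one-sided neighbor.
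\item[(W3)] With probability $\beta$: park at $u$. This is carried out if and only if $u$ has an unlisted neighbor.
\end{enumerate}
The probabilities sum to at most $s\eta+(2s+1)\beta<1/2$. A named node $v$ hears the announcement exactly when the edge is present, and it knows whether $u\in\Lambda_v$. Sender and recipient therefore always agree on whether a transfer occurred.

\section{Limits of Conservative Protocols}

\textbf{Conservative protocols.} Take $d=1$ and $x(0)=a\in\R^n$. A protocol is \emph{conservative} if its output evolves as
\[
x_u(t+1)=x_u(t)+\sum_{v:\,uv\in G_t}F_t(v,u),\qquad F_t(u,v)=-F_t(v,u).
\]
The flux $F_t(u,v)$ may be any function of all inputs, all random bits, all earlier graphs, and the labeled subgraph of $G_t$ induced by the nodes within distance $r$ of $u$ or $v$. There is no restriction on sign, linearity, memory or message size. Load balancing and Metropolis gossip belong to this class.

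\textbf{Scheduled gossip methods.} Such a method stores any number of vectors in $\R^n$, starting from $a$. It forms linear combinations with scalar coefficients that do not depend on $a$ or on the graphs. In round $t$ it may multiply by the Laplacian $\mathcal L_t$ of $G_t$, with products nested to depth at most $r$. On cycles, Metropolis matrices have the form $I-c\mathcal L_t$. The class thus includes heavy-ball, Nesterov and Chebyshev consensus with any preset tuning. It also includes gradient tracking and its accelerated variants applied to $f_u(x)=(x-a_u)^2/2$ from the starting point $0$.

\begin{theorem}[Quadratic barrier]\label{thm:lower}
Let $n=(2r+2)m$ with an integer $m\ge3$.
\begin{enumerate}
\item[(a)] For every conservative protocol and every $T$, there are an input $a\neq0$ and a sequence of $n$-cycles such that
\[
\E\|x(T)-\bar a\one\|\ge 2^{-1/2}e^{-\pi^2T/m^2}\|a\|.
\]
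\item[(b)] Suppose a scheduled gossip method outputs $x$ after $T$ rounds, with $\|x-\bar a\one\|\le\varepsilon\|a\|$ for all inputs and all sequences of $n$-cycles, where $\varepsilon\le1/4$. Then
\[
T\ge\frac{m^2}{\pi^2}\ln\frac1{2\sqrt2\,\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For constant $r$, the bound matches the upper bounds of \cite{noot,nor}. Earlier quadratic lower bounds concern smooth updates with one stored scalar per node \cite{ot} and matching-based load balancing \cite{dfgn}. WPF escapes Theorem~\ref{thm:lower} because its floods copy values instead of moving them.

\section{Decentralized Optimization}

Let $S\ge D$ be the bound of Theorem~\ref{thm:sum} for the model in use. A full gradient costs $S$ expected rounds, while the gradient of one random node costs $2D$. Variance reduction balances these costs.

\begin{theorem}[Optimization]\label{thm:opt}
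Suppose each $f_u$ has an $L$-Lipschitz gradient and $\Delta=f(x_0)-\inf f<\infty$. With short messages, all nodes can output a common point $\hat x$ with the following guarantees.
\begin{enumerate}
\item[(a)] $\E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, in $O\big(S+\sqrt{SD}\,L\Delta/\varepsilon^2\big)$ expected rounds.
\item[(b)] If each $f_u$ is convex and $f$ is $\mu$-strongly convex, then $\E f(\hat x)-\min f\le\varepsilon\Delta$, in $O\big((S+\sqrt{SD\kappa})\log(2/\varepsilon)\big)$ expected rounds. Here $\kappa=L/\mu$ and $0<\varepsilon\le1$.
\end{enumerate}
The factor $\sqrt{SD}$ is $\widetilde O(Bn^{5/4})$ for $r=1$, and $\widetilde O(n^{7/6})$ for $r=4$ and $B=1$.
\end{theorem}

The outer methods are PAGE \cite{page} and loopless Katyusha \cite{katyusha,lkatyusha}, and Appendix~\ref{app:opt} checks them with the parameters needed here. With one-at-a-time flooding in place of WPF, the same methods have the factor $Bn^{3/2}$ and the additive term $Bn^2$. By Theorem~\ref{thm:lower}(b), scheduled gossip needs order $n^2\log(1/\varepsilon)$ rounds already at $\kappa=1$.

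\section{Conclusion}
On time-varying undirected networks, $n^2$ is the exact order of averaging time for conservative protocols with constant $r$. Exact averaging with short messages is polynomially faster, even when no node knows its neighbors in advance, and the gain carries over to optimization. We have not shown that the exponents $3/2$ and $4/3$ are optimal; the general lower bound is still $\Omega(n)$. WPF also needs symmetric links and a graph sequence that does not react to its random choices. The corresponding question for the fully directed networks of case C4 is not settled here.

\section*{AI Use Statement}
This paper was written by an AI system. It contains no numerical experiments, and its proofs have not been formally verified.

\appendix
\section{Proof of the Summation Theorem}\label{app:sum}

For $n<4096$, flood the inputs one at a time. Otherwise set
\[
\begin{array}{lll}
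s=\lfloor(nD/B)^{1/4}\rfloor,& R=256s^2 &\text{for } r=1,\\[2pt]
s=\lfloor(nD)^{1/3}\rfloor,& R=1600s &\text{for } r=4,\ B=1,
\end{array}
\qquad T=2BR\,\lceil32s\ln(8s)\rceil .
\]
In both cases $1\le s\le n/16$. For $r=1$ we also have $s\le\sqrt n$.

\subsection{Correctness and token trajectories}
\paragraph{Conservation.}
The sum of $\Sigma$, all accounts and all token vectors always equals $\sum_ua_u$. Moves, merges, absorption and floods of accounts preserve it. An offer adds $kb$ to the accounts and subtracts $kb$ from the token, and a token is deleted by an offer only when its vector becomes zero. The output is therefore correct whenever the protocol stops.

\paragraph{Markers.}
Attach a marker to each initial token. Markers follow their tokens through merges and disappear when their token is deleted. Every token carries at least one marker, so it suffices to bound the lifetime of a marker.

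Fix an epoch and condition on everything before it. This fixes the graphs of the epoch and the starting node of each remaining marker. Define the \emph{trajectory} of a marker by applying the nodes' actions as if there were no sinks. It is independent of $j$ and of the sinks, and the marker follows it until deletion.

Let $I$ consist of the nodes on the trajectory, together with all neighbors of its parking node in the exchanges at which it would be offered. Then
\begin{equation}\label{eq:unique}
\text{if $I$ contains exactly one sink, the marker is deleted in this epoch.}
\end{equation}
Indeed, if that sink lies on the trajectory, it absorbs the token. Otherwise the token is parked, and the first offer that reaches a sink has $k=1$. Our main task is to prove
\begin{equation}\label{eq:goal}
\Pr(|I|\ge s)\ge1/12.
\end{equation}

\subsection{Range of a walk with parking}
While active, the trajectory $X_0,X_1,\dots$ is a Markov chain. In round $t$ it moves from $u$ to $v\ne u$ with probability $w_t(u,v)$ and parks with probability $q_t(u)$. These numbers depend only on the graphs. Both walk rules satisfy
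\[
w_t(u,v)=w_t(v,u),\qquad q_t(u)+\sum_vw_t(u,v)\le1/2.
\]
Let $P_t$ be the substochastic transition matrix of the active chain. It is symmetric and diagonally dominant, so $0\preceq P_t\preceq \mathrm{Id}$. From $P_t^2\preceq P_t$ we obtain
\begin{equation}\label{eq:energy}
\|\varphi\|^2-\|P_t\varphi\|^2\ge\sum_{\{u,v\}}w_t(u,v)(\varphi_u-\varphi_v)^2+\sum_uq_t(u)\varphi_u^2 .
\end{equation}

\begin{lemma}\label{lem:decay}
Let $Q$ be the product of $B$ consecutive matrices $P_t$, in forward or reverse order. If $\varphi\ge0$, $\|\varphi\|_1\le1$ and $M=\|\varphi\|_\infty\ge1/(8s)$, then
\[
\|\varphi\|^2-\|Q\varphi\|^2\ge M^2/R.
\]
\end{lemma}

\begin{proof}
Let $H=\{u:\varphi_u>M/2\}$ and $\nu=|H|$. Then $\nu<2/M\le16s\le n$.

\emph{Four exchanges.} Here $Q=P_t$ and $G_t$ is connected. We use the degree-sum argument for Metropolis walks \cite{nonaka}. Take a shortest path $u_0,\dots,u_l$ from a maximizer $u_0$ of $\varphi$ to the nonempty set $H^c\cup Z_t$.

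If $u_l\in H$, then $u_l\in Z_t$, and the parking term in \eqref{eq:energy} is at least $M^2/16$. Otherwise $l\ge1$ and $\varphi_{u_0}-\varphi_{u_l}\ge M/2$. For $i\le l-2$, every neighbor of $u_i$ lies in $H$, by minimality of the path. No node is adjacent to more than three nodes of a shortest path. Thus $\sum_{i\le l-2}\deg_tu_i\le3\nu$. Since $u_{l-1}\notin Z_t$, both $u_{l-1}$ and $u_l$ have degree less than $s$. Hence
\[
\sum_{i<l}\frac1{w_t(u_i,u_{i+1})}\le8\sum_{i\le l}\deg_tu_i\le8(3\nu+2s)\le400s.
\]
By Cauchy--Schwarz, the first term in \eqref{eq:energy} is at least $(M/2)^2/(400s)=M^2/R$.

\emph{One exchange.} Here $w_t=\eta$ on mutual edges and $w_t=0$ elsewhere. Moreover, $q_t(u)\ge\beta$ whenever $u$ has a neighbor that is not mutual. We adapt the sorted-cut argument of \cite{noot}.

Let $z_1\ge\dots\ge z_n$ be the entries of $\varphi$, and let $H_j$ consist of the first $j$ nodes in this order. Apply the factors of $Q$ one at a time. The total loss in squared norm is at least the sum of the right sides of \eqref{eq:energy}, evaluated at the successive vectors.

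For $j\le\nu$, consider the first factor in which either a mutual edge leaves $H_j$ or some node of $H_j$ has $q_t>0$. Such a factor exists. The union graph has an edge leaving $H_j$, and if that edge is not mutual, its endpoint in $H_j$ has $q_t>0$. Until this factor is applied, values inside $H_j$ remain at least $z_j$, and values outside remain at most $z_{j+1}$.

If for some $j$ this factor has a node of $H_j$ with $q_t>0$, the loss is at least $\beta M^2/4=M^2/(176s^2)\ge M^2/R$. Otherwise assign to each $j\le\nu$ a mutual edge leaving $H_j$ in its factor. Suppose $j_1<\dots<j_p$ are assigned to the same edge in the same factor. One endpoint lies in $H_{j_1}$ and the other outside $H_{j_p}$. Their values differ by at least
\[
z_{j_1}-z_{j_p+1}\ge\sum_i(z_{j_i}-z_{j_i+1}).
\]
Since $z_1-z_{\nu+1}\ge M/2$, the total loss is at least
\[
\eta\sum_{j\le\nu}(z_j-z_{j+1})^2\ge\frac{\eta M^2}{4\nu}\ge\frac{M^2}{256s^2}.\qedhere
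\]
\end{proof}

\begin{lemma}\label{lem:range}
From any starting node, with probability at least $1/2$, the trajectory parks or visits at least $s$ distinct nodes while active.
\end{lemma}

\begin{proof}
We follow Nash's method \cite{nash}. Start from a coordinate vector, and let $y_k$ be its squared norm after $k$ consecutive blocks of $B$ factors, in either time direction. The sequence is nonincreasing, and the current sup norm is at least $y_k$. While $y_k\ge1/(8s)$, Lemma~\ref{lem:decay} gives $y_{k+1}\le y_k-y_k^2/R$, and hence $1/y_{k+1}\ge1/y_k+1/R$. Therefore
\[
y_k\le\frac1{8s}+\frac R{k+R}.
\]
Split a product of $\ell$ consecutive matrices in the middle and apply Cauchy--Schwarz. Each half contains at least $k=\lfloor\ell/(2B)\rfloor$ complete blocks, so every entry of the product is at most $1/(8s)+R/(k+R)$.

Write $\xi=\lceil32s\ln(8s)\rceil$, so that $T=2BR\xi$. The sum of these entry bounds over $0\le\ell<T$ is at most
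\[
\frac T{8s}+2B\big(1+R\ln(1+\xi)\big)\le\frac T{4s}.
\]
Here we used $1+\xi\le97s^2$, which gives $1+\ln(1+\xi)\le4\ln(8s)\le\xi/(8s)$.

Let $V$ count the pairs $0\le t\le t'<T$ for which the trajectory is active at time $t'$ and $X_t=X_{t'}$. We have shown that $\E V\le T^2/(4s)$. If the trajectory never parks and visits fewer than $s$ nodes, Cauchy--Schwarz gives $V\ge T^2/(2s)$. By Markov's inequality, this event has probability at most $1/2$.
\end{proof}

\subsection{Parking reaches many nodes}
With four exchanges, a token parks only at a node of degree at least $s$, and it is offered in the same round. Lemma~\ref{lem:range} then gives \eqref{eq:goal} directly. With one exchange, the token is offered only in later rounds, and a further argument is needed.

\paragraph{Wasted actions.}
Call $u$ \emph{rich} in round $t$ if it has at least $s$ distinct neighbors in rounds $t+1,\dots,T-1$, and \emph{poor} otherwise. Let $t_u$ be the first round in which $u$ is poor. It remains poor afterwards. Parking at a rich node gives $|I|\ge s$.

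Consider the parking actions that would be carried out at $u$ in round $t$. Call (W3) \emph{wasted} if $u$ is poor, and call (W2) for $v$ \emph{wasted} if both $u$ and $v$ are poor. Given that the trajectory parks by an action that is not wasted, the fair coin ensures that it parks at a rich node with probability at least $1/2$.

Let $\omega_t(u)$ be the total probability of the wasted actions at $u$ in round $t$. We claim that
\begin{equation}\label{eq:waste}
\sum_{t<T}\omega_t(u)\le11s\beta\qquad\text{for every }u.
\end{equation}

\paragraph{Counting list misses.}
A node $v$ empties its list at most once in rounds after $t_v$. After such an emptying, the list receives fewer than $s$ distinct entries and cannot overflow again.

Now suppose $u$ is adjacent to $v$ but absent from $\Lambda_v$ in two rounds $t<t'$. Then $v$ emptied its list at the end of some round in $[t,t')$. Consequently, for each ordered pair $(u,v)$, this situation occurs in at most two rounds after $t_v$.

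To prove \eqref{eq:waste}, note that rounds before $t_u$ contribute nothing, and round $t_u$ contributes at most $(2s+1)\beta$. In later rounds, $u$ has fewer than $s$ distinct neighbors. Each is unlisted in at most two of these rounds, so (W3) contributes at most $2s\beta$. Each such neighbor $v$ gives a wasted (W2) in at most three rounds, namely $t_v$ and two later ones. Thus (W2) contributes at most $6s\beta$. The total is at most $(10s+1)\beta$, which proves \eqref{eq:waste}.

\paragraph{Proof of \eqref{eq:goal}.}
The probability of parking by a wasted action before $s$ distinct nodes have been visited equals
\[
\E\sum_{t<T}\mathbf 1\big\{\text{active at }t,\ |\{X_0,\dots,X_t\}|<s\big\}\,\omega_t(X_t).
\]
On every trajectory, the sum involves fewer than $s$ distinct nodes. By \eqref{eq:waste}, it is at most $11s^2\beta=1/4$.

Let $A$ be the event of visiting at least $s$ nodes while active. Let $K$ be the event of parking by an action that is not wasted. Lemma~\ref{lem:range} now gives $\Pr(A)+\Pr(K)\ge1/4$, and so
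\[
\Pr(|I|\ge s)\ge\max\{\Pr(A),\Pr(K)/2\}\ge1/12 .
\]

\subsection{Number of rounds}
\paragraph{Isolating one sink.}
We use random sampling at a guessed density, as in \cite{vv}. Condition on a trajectory with $|I|\ge s$. With probability at least $1/(2+\log_2n)$, node 1 chooses $j=\lceil\log_2|I|\rceil$. In that case $\rho=2^{-j}$ satisfies $1/2<\rho|I|\le1$. The probability that $I$ contains exactly one sink is then
\[
|I|\rho(1-\rho)^{|I|-1}\ge\frac1{2e}.
\]
By \eqref{eq:unique} and \eqref{eq:goal}, each epoch deletes a given marker with conditional probability at least $c/\log n$, where $c>0$ is absolute. A union bound shows that some marker survives $k$ epochs with probability at most $n(1-c/\log n)^k$. The expected number of epochs is therefore $O(\log^2n)$.

\paragraph{Cost of an epoch.}
Given the past, an epoch has at most $n/s$ sinks in expectation. Its conditional expected length is at most $T+D(n/s+3)$. Summing over the epochs that are started bounds the expected total time by
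\[
O\big((BRs\log n+nD/s)\log^2n\big).
\]
For $r=1$, both $BRs$ and $nD/s$ are $O(B^{1/4}(nD)^{3/4})$. For $r=4$ and $B=1$, both are $O((nD)^{2/3})$.

A message contains at most the active and parked vectors, and a constant number of indices, flags, degrees and times below or equal to $T$. It is therefore short. The memory bounds follow from the description of the protocol. This proves Theorem~\ref{thm:sum}. \qed

\section{Proof of the Lower Bound}\label{app:lower}

\paragraph{Random cycles.}
Partition the nodes into $m$ blocks of size $2r+2$, indexed modulo $m$. In each round, order every block uniformly at random, independently of the past and of the other blocks. Concatenate the ordered blocks to form the cycle $G_t$. For the next round, redefine block $j$ as the second half of block $j$ together with the first half of block $j+1$. This process does not depend on the protocol.

\paragraph{Zero expected flux.}
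Fix the protocol's random bits and condition on the earlier graphs. The nodes within distance $r$ of the middle edge of a block are exactly the nodes of that block. Reversing the order of the block leaves the labeled subgraph on these nodes unchanged and swaps the two halves. It therefore reverses the sign of the flux from the first half to the second.

The two orders are equally likely, so this flux has conditional mean zero. Also, each half initially holds half of the block's mass in conditional expectation.

Let $m_j(t)$ be the sum of $x_u(t)$ over block $j$ at the start of round $t$. The only edges leaving the new block $j$ are the middle edges of the old blocks $j$ and $j+1$. Hence
\begin{equation}\label{eq:heat}
\E[m_j(t+1)\mid G_0,\dots,G_{t-1}]=\tfrac12\big(m_j(t)+m_{j+1}(t)\big).
\end{equation}

\paragraph{The slowest mode.}
Put $\zeta=e^{2\pi i/m}$ and $\Phi_t=\sum_j\zeta^jm_j(t)$. By \eqref{eq:heat},
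\[
\E\Phi_T=\big((1+\zeta^{-1})/2\big)^T\Phi_0.
\]
Choose $a_u=\cos(2\pi j/m)$ on the initial block $j$. Then $\bar a=0$, $\|a\|^2=n/2$ and $\Phi_0=n/2$. Since $|\Phi_T|\le\sqrt n\,\|x(T)\|$, we obtain
\begin{equation}\label{eq:mode}
\E\|x(T)\|\ge2^{-1/2}\cos^T(\pi/m)\|a\|\ge2^{-1/2}e^{-\pi^2T/m^2}\|a\|.
\end{equation}
The last step uses $\tan\theta\le2\theta$ on $[0,\pi/3]$. Inequality \eqref{eq:mode} holds for every value of the protocol's random bits. Averaging over those bits shows that one of the finitely many cycle sequences satisfies part (a).

\paragraph{Scheduled gossip.}
By induction on the operations, every stored vector has the form
\[
\alpha a+\sum_{t<T}\mathcal L_tz_t.
\]
The scalar $\alpha$ is independent of the input and of the graphs. The vector $z_t$ is a fixed linear combination of the vectors multiplied by $\mathcal L_t$ in round $t$. Its entry at $u$ depends only on the input, the earlier graphs, and $G_t$ within distance $r-1$ of $u$.

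The output is thus the state of a conservative protocol started at $\alpha a$, with flux $F_t(u,v)=z_t(v)-z_t(u)$. On input $\one$ the output is $\alpha\one$, so the accuracy guarantee forces $|\alpha|\ge1/2$. Applying \eqref{eq:mode} with initial state $\alpha a$ gives $\varepsilon\ge2^{-3/2}e^{-\pi^2T/m^2}$. This proves part (b). \qed

\section{Proof of the Optimization Bounds}\label{app:opt}

\paragraph{Implementation.}
All nodes keep identical iterates. Put $p=D/S$. In each iteration, node 1 floods a uniform index $i$ and an independent coin that shows heads with probability $p$. Node $i$ floods one gradient difference. On heads, the nodes also compute a full gradient by WPF. An iteration costs at most $2D+pS=3D$ expected rounds. With one initial full gradient, $N$ iterations cost at most $S+3DN$.

\paragraph{Nonconvex objectives.}
Set $\gamma=\sqrt p/(2L)$, $g_0=\nabla f(x_0)$ and $x_{t+1}=x_t-\gamma g_t$. On heads take $g_{t+1}=\nabla f(x_{t+1})$, and otherwise take
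\[
g_{t+1}=g_t+\nabla f_i(x_{t+1})-\nabla f_i(x_t).
\]
Write $e_t=\E\|g_t-\nabla f(x_t)\|^2$ and $\delta_t=\E\|x_{t+1}-x_t\|^2$. Then $e_0=0$ and $e_{t+1}\le(1-p)(e_t+L^2\delta_t)$, so $\sum_{t<N}e_t\le(L^2/p)\sum_{t<N}\delta_t$. Smoothness gives
\[
\E f(x_{t+1})\le\E f(x_t)-\frac\gamma2\E\|\nabla f(x_t)\|^2+\frac\gamma2e_t-\Big(\frac1{2\gamma}-\frac L2\Big)\delta_t .
\]
Since $1/(2\gamma)-L/2\ge\gamma L^2/(2p)$, summation yields
\[
\frac1N\sum_{t<N}\E\|\nabla f(x_t)\|^2\le\frac{4L\Delta}{\sqrt p\,N}.
\]
Take $N=\lceil4L\Delta/(\sqrt p\,\varepsilon^2)\rceil$, and return an iterate whose index node 1 draws uniformly and floods in advance. This proves part (a).

\paragraph{Strongly convex objectives.}
Let $x^*$ be the minimizer, $f^*=f(x^*)$, $\theta=\min\{1/2,(p\kappa)^{-1/2}\}$ and $\lambda=3L\theta$. Start from $y=z=w=x_0$ and iterate
\begin{align*}
x&=\theta z+\tfrac12w+(\tfrac12-\theta)y,\qquad g=\nabla f(w)+\nabla f_i(x)-\nabla f_i(w),\\
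z^+&=\arg\min_{z'}\Big\{\langle g,z'\rangle+\tfrac\mu2\|z'-x\|^2+\tfrac\lambda2\|z'-z\|^2\Big\},\qquad y^+=x+\theta(z^+-z).
\end{align*}
Set $w^+=y$ on heads and $w^+=w$ otherwise. Convexity and smoothness of the $f_u$ give
\[
\E\|g-\nabla f(x)\|^2\le2L\big(f(w)-f(x)-\langle\nabla f(x),w-x\rangle\big).
\]
Smoothness and Young's inequality give
\[
f(y^+)\le f(x)+\theta\Big(\langle g,z^+-z\rangle+\tfrac\lambda2\|z^+-z\|^2\Big)+\frac{\|g-\nabla f(x)\|^2}{4L}.
\]
By optimality of $z^+$, the expression in parentheses is at most
\[
\langle g,x^*-z\rangle+\tfrac\mu2\|x^*-x\|^2+\tfrac\lambda2\|x^*-z\|^2-\tfrac{\lambda+\mu}2\|x^*-z^+\|^2 .
\]
Define
\[
Y=f(y)-f^*,\qquad W=\tfrac{1+\theta}{2p}\big(f(w)-f^*\big),\qquad U=\tfrac{\theta(\lambda+\mu)}2\|z-x^*\|^2 .
\]
Take expectations, use the identity
\[
\theta(x^*-z)-\tfrac12(w-x)=\theta(x^*-x)+(\tfrac12-\theta)(y-x),
\]
and apply strong convexity at $x^*$ and convexity at $y$. This gives
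\[
\E[Y^++U^+]\le(\tfrac12-\theta)Y+\tfrac p{1+\theta}W+\tfrac\lambda{\lambda+\mu}U .
\]
Adding $\E W^+=(1-p)W+\frac{1+\theta}2Y$, we obtain
\[
\E[Y^++W^++U^+]\le\Big(1-\frac\theta2\Big)Y+\Big(1-\frac{p\theta}{1+\theta}\Big)W+\Big(1-\frac1{1+3\kappa\theta}\Big)U .
\]
Each coefficient is at most $1-c/(1/p+\sqrt{\kappa/p})$ for an absolute $c>0$. Initially $Y+W+U\le6\Delta/p$, and always $f(w)-f^*\le2pW$. Hence $\hat x=w$ has the required accuracy after $N=O\big((1/p+\sqrt{\kappa/p})\log(2/\varepsilon)\big)$ iterations. Substituting $p=D/S$ in $S+3DN$ proves part (b). \qed

\end{document}
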